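# Hindsight-Proof Bubble Inference: Conditioning on the Price Chart under Persistent Volatility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bubble tests are often applied to assets and periods chosen because the price chart shows a run-up. Such a choice invalidates the usual critical values. This article shows that volatility clustering permits valid inference after it, even when the selection rule is unknown.

We study first-order autoregressions of fixed dimension whose roots lie within $n^{-\gamma}$ of unity, so that nearly stationary, unit and mildly explosive roots may occur in any combination. The shocks are i.i.d. with all moments and finite Fisher information. Volatility is latent and independent of the shocks. It must cluster and average out over short blocks, and it may be nearly nonstationary in the sense of Sarkar and Wells (2025). The chart is the series sampled every $n^\beta$ periods, where $0<\beta<\gamma<1$.

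A closed-form estimator that contrasts calm and turbulent dates has asymptotically normal $t$-ratios and chi-square Wald statistics conditionally on every chart event of probability at least $n^{-K}$, for any fixed $K$. The error is polynomially small, uniformly in the coefficients. The hypothesis and the estimation window, of length at least $n^\gamma$, may be arbitrary functions of the chart.

For the scalar model with Gaussian shocks we also bound the local power of every test that is valid given the chart. The bound equals the level when volatility is constant. It is attained under observed log-normal volatility of fixed persistence. Under nearly nonstationary volatility, the feasible test has power tending to one against every root $1+c/n$ with $c>0$.

## 1 Introduction

Limit theory for autoregressive roots near unity is derived for a sample fixed in advance. Phillips (1987) and Chan and Wei (1987) treat roots $1+c/n$. Phillips and Magdalinos (2007) treat roots $1\pm c/k_n$ with $k_n=o(n)$, and find a Gaussian limit below unity and a Cauchy limit above it. Sarkar and Wells (2025) extend both limits to the double local-to-unity model

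$$
y_t=\rho_ny_{t-1}+\sigma_t\varepsilon_t,\qquad \log\sigma_t^2=\phi_n\log\sigma_{t-1}^2+\eta_t,\qquad \eta_t\sim\mathcal N(0,\alpha^2), \tag{1}
$$

where $\phi_n=1-d/\log r_n$ and $r_n$ grows more slowly than any power of $n$. In their theory the volatility scale

$$
\ell_n=\exp\{\alpha^2/(2(1-\phi_n^2))\}
$$

is a nuisance that cancels. Their aim is to tell sustained exuberance from spurious signals, and they name multivariate systems as an open direction.

A second literature seeks procedures that are valid uniformly in the root. Mikusheva (2007) settles the nonexplosive scalar case. Holberg and Ditlevsen (2023) treat nonexplosive vector autoregressions with conditionally homoskedastic errors and restrictions on the Jordan form. These guarantees average over all sample paths. They need not hold on the paths that attract attention.

The closest antecedent of our construction is Ling, Li and McAleer (2003). For a scalar exact unit root with GARCH errors, they mix least-squares and maximum-likelihood estimators so that the Dickey–Fuller component cancels. Hasan and Koenker (1997) use a related cancellation with rank scores. Heteroskedasticity serves as a source of identification in Rigobon (2003) and Lewbel (2012), and our estimator has the least-variance-ratio form of Anderson and Rubin (1949). None of these papers studies conditioning on the realized path.

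### 1.1 Econometric Implications

The leading bubble detectors are recursive right-tailed unit-root tests (Phillips, Wu and Yu, 2011; Phillips, Shi and Yu, 2015). Sarkar and Wells (2026) adapt them to persistent volatility. They are commonly applied to episodes such as the Nasdaq of the late 1990s or Bitcoin in 2020–21, which are known because prices soared. Selection on performance can manufacture patterns in returns (Brown, Goetzmann and Ross, 1995). Whether bubbles can be recognized other than in hindsight is a long-standing dispute (Greenwood, Shleifer and You, 2019).

A better critical value does not solve the problem. Under a unit root, the Dickey–Fuller statistic differs by $o_p(1)$ from a function of the chart. An analyst who tests only sufficiently striking charts therefore rejects a true null with conditional probability tending to one. Supremum statistics correct for one specified search over windows. Selective inference (Fithian, Sun and Taylor, 2014; Andrews, Kitagawa and McCloskey, 2024) conditions on a specified selection rule. The process by which an episode becomes famous is not specified.

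Volatility supplies information that the chart does not contain. Suppose that a Gaussian random walk happens to rise over a block of dates. Given the rise, the expected contribution of date $t$ is proportional to $\sigma_t^2$, so the gain is made on turbulent days. An explosive root instead adds nearly the same drift $(\rho-1)y_{t-1}$ on every date of the block, including the calm ones.

### 1.2 Our Contributions

Our main result, Theorem 3.4, turns this observation into an inference procedure. Under the assumptions of Section 2, ordinary normal and chi-square critical values remain valid given the chart. The analyst may choose the window and the hypothesis by any rule based on the chart, and may report only when the chart falls in a set of probability $n^{-K}$. The analyst may also pick one of polynomially many assets with independent shocks (Corollary 3.5). To our knowledge, no earlier procedure for near-unit roots has such a guarantee.

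One formula covers every configuration of roots within $n^{-\gamma}$ of unity, with arbitrary Jordan structure, intercept and initial value. Repeated mildly explosive roots are included. This is the case of several assets with a common growth rate, in which least squares is known to be inconsistent when the root is fixed (Phillips and Magdalinos, 2013).

Theorem 4.2 shows that, with Gaussian shocks, variation in volatility is necessary for such a test to have local power. In model (1) with fixed persistence, the information that survives conditioning is measured by $\ell_n^2-1$. The scale that cancels from the least-squares limits thus determines how well a bubble can be told from luck. Conditioning to obtain a power envelope is in the spirit of Jansson and Moreira (2006), who condition on finitely many statistics in a predictive regression.

Section 2 states the assumptions and defines the estimator. Section 3 gives the conditional limit theory, Section 4 studies power, and Section 5 concludes. All proofs are in the Appendix.

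### 1.3 Notations

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|_q$ for the $L^q$ norm and $\preceq$ for the positive semidefinite order. The symbol $C$ denotes a constant that may change from line to line.

An event has *overwhelming probability* if its complement has probability $O(n^{-K})$ for every $K$. Following Erdős, Knowles and Yau (2013), we write $X\prec b$, or $X=O_\prec(b)$, if for every $\epsilon>0$ we have $|X|\le n^\epsilon b$ with overwhelming probability. These bounds are uniform over coefficients, dates and windows. They therefore survive maxima over polynomially many indices.

## 2 Price charts and key assumptions

We observe $y_0,\dots,y_n\in\mathbb R^N$, with $N$ fixed, from

$$
y_t=\mu+Ay_{t-1}+u_t=\Theta x_{t-1}+u_t,\qquad u_t=\sigma_t\varepsilon_t . \tag{2}
$$

Here $x_t=(1,y_t')'$ and $\Theta=(\mu,A)$. If the intercept is known to be zero, one may instead take $x_t=y_t$ and $\Theta=A$. Let $p=\dim x_t$. The volatility $\sigma_t$ is an invertible $N\times N$ matrix.

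Fix $0<\beta<\gamma<1$, and put $h=\lfloor n^\beta\rfloor$ and $k=n^\gamma$. The *chart* is

$$
\mathcal C_n=\sigma(y_0,y_h,y_{2h},\dots).
$$

We allow the analyst to select on the volatility path as well, and write $\mathcal H_n$ for $\mathcal C_n$ enlarged by $\sigma_1,\dots,\sigma_n$. A *window* is a set of dates $(t_1,t_2]$, where $t_1,t_2\in[h,n]$ are multiples of $h$ and the length $T=t_2-t_1$ is at least $k$.

Calm dates are identified from past residuals. Let $\widehat u_t$ be the residual at date $t$ from the least-squares fit of (2) to dates $t-h+1,\dots,t$. Define the feasible weight and its ideal version by

$$
a_t=\frac1{1+|\widehat u_{t-1}|^2},\qquad a_t^*=\frac1{1+|u_{t-1}|^2}. \tag{3}
$$

We call these *residual weights*. We also allow *observed weights*, for which $a_t=a_t^*\ge0$ is an observed function of the volatility path.

**Assumptions.**

**A1. Roots near unity.** Every eigenvalue $\lambda$ of $A$ satisfies $|\lambda-1|\le1/k$. Otherwise $A$, $\mu$ and $y_0$ are arbitrary nonrandom quantities that may depend on $n$.

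**A2. Shocks.** The $\varepsilon_t$ are i.i.d. and independent of the volatility path. Their law is fixed, with mean zero, identity covariance, moments of all orders, and a density with finite Fisher information for location.

**A3. Volatility.** There are nonrandom $L_n=n^{o(1)}$, $\bar a$, $\Sigma_0$, $\Sigma_1$ and $\Sigma_2$, all allowed to depend on $n$, such that (i) and (ii) hold with overwhelming probability and (iii) holds.

(i) $|\sigma_t|+|\sigma_t^{-1}|\le L_n$ and $a_t^*\le L_n$ for all $t$.

(ii) For every interval $I\subset[2,n]$ of at most $h$ dates,
$$
\Big|\sum_{t\in I}\big(\mathbb E[g_t\mid\sigma_1,\dots,\sigma_n]-\bar g\big)\Big|\le L_n\sqrt h ,
$$
where $(g_t,\bar g)$ is $(a_t^*,\bar a)$ or $((a_t^*)^ju_tu_t',\Sigma_j)$ with $j=0,1,2$.

(iii) $\bar a\Sigma_0-\Sigma_1\succeq L_n^{-1}I$.

Assumption A1 includes roots $1\pm c/k_n$ with $k_n\ge cn^\gamma$, as well as local and exact unit roots. Assumption A2 permits skewness but is stronger than a fourth-moment condition. Some smoothness is needed: with two-point shocks and a generic known volatility path, the chart reveals every shock. Part (iii) of A3 is the clustering condition. It says that heavily weighted dates have below-average variance.

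**Lemma 2.1.** *Let A2 hold and let $\sigma_t=\operatorname{diag}(e^{z_{it}/2})\Gamma$, with $\Gamma$ fixed and invertible. Suppose that $z_t=\phi_nz_{t-1}+\eta_t$ and $z_0=0$, where the $\eta_t$ are i.i.d. centered Gaussian vectors with a fixed law. Suppose also that $0<\phi_0\le\phi_n<1$ and $(1-\phi_n)^{-1}=o(\log n)$. Then A3 holds for the residual weights in each of the following cases.*

*(a) All coordinates of $\eta_t$ are equal and have variance $\alpha^2>0$.*

*(b) The covariance of $\eta_t$ is nonsingular and $\phi_n\to1$.*

*For $N=1$ and $\Gamma=1$, A3 also holds for the observed weights $\sigma_t^{-2}$.*

The condition on $1-\phi_n$ is exactly $r_n=n^{o(1)}$. The lemma therefore covers the volatility process in (1), with constant positive persistence or with persistence drifting to one.

On a given window, our estimator $\widetilde\Theta$ minimizes the share of residual variance that falls on calm dates:

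$$
\operatorname{tr}\Big[\Big(\sum e_te_t'\Big)^{-1}\sum a_te_te_t'\Big],\qquad e_t=y_t-\Theta x_{t-1}. \tag{4}
$$

It has a closed form. Put $w_t=(y_t',x_{t-1}')'$. The columns of $(I,-\widetilde\Theta)'$ span the generalized eigenvectors of the pair $(\sum a_tw_tw_t',\sum w_tw_t')$ that belong to the $N$ smallest eigenvalues. If this prescription, or an inverse below, is undefined, any value may be assigned. The proofs show that this event is negligible.

Define

$$
\Lambda=\Sigma_1\Sigma_0^{-1},\qquad \Psi=\Sigma_2-\Sigma_1\Sigma_0^{-1}\Sigma_1,\qquad \Omega=(\bar aI-\Lambda)^{-1}\Psi(\bar aI-\Lambda')^{-1}. \tag{5}
$$

Let $\widehat\Omega$ be the same expression computed from the window averages of $a_t$ and $a_t^j\widetilde u_t\widetilde u_t'$, where $\widetilde u_t=y_t-\widetilde\Theta x_{t-1}$. Put $S=\sum x_{t-1}x_{t-1}'$. For a matrix $R$ of full row rank $r$, the Wald statistic at the true coefficients is

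$$
\mathcal W=\{R\operatorname{vec}(\widetilde\Theta-\Theta)\}'\,[R(S^{-1}\otimes\widehat\Omega)R']^{-1}\,R\operatorname{vec}(\widetilde\Theta-\Theta).
$$

When $r=1$, we write $\mathcal T$ for the corresponding signed $t$-ratio.

## 3 Inference conditional on the chart

Assumptions A1–A3 hold throughout this section. In the three lemmas we fix a volatility path that satisfies A3(i)–(ii) and treat it as nonrandom. All bounds are uniform over such paths.

Write the regressor in state form, $x_t=\mathbf Ax_{t-1}+Bu_t$. The eigenvalues of $\mathbf A$ are those of $A$, together with $1$ if there is an intercept. Let $\mathcal E$ be the $p$-dimensional space of real sequences that solve the recursion given by the characteristic polynomial of $\mathbf A$. It contains the entries of $t\mapsto\mathbf A^t$. Let $\mathcal E^*$ be its time reversal.

The matrix $S$ may be exponentially ill-conditioned, in random directions. The first lemma removes this difficulty by embedding the regressors in a larger, well-conditioned system.

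**Lemma 3.1.** *Take any $T\ge h$ consecutive dates, relabelled $1,\dots,T$. There are nonrandom vectors $\omega_t$, nonrandom matrices $\psi_j$ and a random matrix $H$ such that*

$$
x_{t-1}=H\xi_t,\qquad \xi_t=\begin{pmatrix}\omega_t\\ \sum_{s=1}^T\psi_{t-s}u_s\end{pmatrix},
$$

*and $G=\sum\xi_t\xi_t'$ satisfies $|G|+|G^{-1}|\prec1$. Moreover, $a_t-a_t^*\prec h^{-1/2}$ for all $t>h$.*

Next we describe what the chart reveals. Let $I_j=((j-1)h,jh]$ be the $j$th block and let $t_j$ be its first date. On $I_j$, let the entries of $f_t\in\mathbb R^p$ be a basis of $\mathcal E^*$ with $h^{-1}\sum_{I_j}f_tf_t'=I$. Put

$$
U_j=h^{-1/2}\sum_{t\in I_j}f_t\otimes u_t,\qquad v_t=(a_t^*I-\Lambda)u_t,\qquad V_j=h^{-1/2}\sum_{t\in I_j\setminus\{t_j\}}v_t .
$$

Let $\mathcal G$ be generated by the volatility path and all the $U_j$. Since

$$
x_{jh}=\mathbf A^hx_{(j-1)h}+\sum_{t\in I_j}\mathbf A^{jh-t}Bu_t,
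$$

we have $\mathcal H_n\subset\mathcal G$. Each pair $(U_j,V_j)$ depends only on the shocks of block $j$. Hence the $V_j$ are independent given $\mathcal G$.

The choice of $\Lambda$ makes $V_j$ nearly uncorrelated with $U_j$. For selection by an arbitrary rule this is not enough, because the rule may depend on the exact value of $U_j$. The following lemma supplies the stronger property that we need.

**Lemma 3.2.** *Uniformly in $j$, $\ \mathbb E\big|\mathbb E[V_j\mid U_j]\big|\le n^{o(1)}h^{-1/2}$.*

The estimator is, up to a small error, a linear combination of the $V_j$ with $\mathcal G$-measurable coefficients. A central limit theorem can therefore be applied conditionally. Put $\delta=h^{-1/6}+(h/k)^{1/6}$.

**Lemma 3.3.** *For each window there are a $\mathcal G$-measurable matrix $\bar S$ and a random vector $Z$ such that*

$$
\bar S^{-1/2}S\bar S^{-1/2}-I\prec\delta,\qquad \widehat\Omega-\Omega\prec\delta,\qquad \operatorname{vec}\{\Omega^{-1/2}(\widetilde\Theta-\Theta)\bar S^{1/2}\}-Z\prec\delta .
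$$

*Furthermore, $Z\prec1$ and*

$$
\sup_{D\ \mathrm{convex}}\big|\mathbb P(Z\in D\mid\mathcal G)-\mathbb P(\mathcal N(0,I)\in D)\big|\prec\delta .
$$

The exceptional sets in this lemma are smaller than any power of $n$. They remain negligible after a search over windows and after conditioning on a rare event. This gives the main result.

**Theorem 3.4.** *Let A1–A3 hold. Fix $K>0$, $\epsilon>0$ and $0<\nu<\min(\beta,\gamma-\beta)/6$. The following holds for all sufficiently large $n$, uniformly over $\mu$, $A$ and $y_0$.*

*Let the window, the matrix $R$ of rank $r$, and an event $E$ be $\mathcal H_n$-measurable and otherwise arbitrary, with $\mathbb P(E)\ge n^{-K}$. Then:*

*(a) $\displaystyle\sup_x\big|\mathbb P(\mathcal W\le x\mid E)-\mathbb P(\chi_r^2\le x)\big|\le n^{-\nu}$;*

*(b) if $r=1$, $\ \displaystyle\sup_x\big|\mathbb P(\mathcal T\le x\mid E)-\Phi(x)\big|\le n^{-\nu}$;*

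*(c) $\mathbb P\big(|\widetilde A-A|>n^\epsilon(Tk)^{-1/2}\mid E\big)\le n^{-\nu}$.*

In the scalar model without an intercept, part (b) gives the confidence interval

$$
\widetilde\rho\pm z_{\tau/2}\sqrt{\widehat\Omega/S},
$$

where $z_\tau$ is the upper $\tau$-quantile of the normal law. Its coverage tends to $1-\tau$ on either side of unity and at unity itself. It does so even if the window runs from the trough of the chart to its peak and is examined only because the rise was extraordinary.

Part (c) bears on common exuberance. If $A=I+C_0/k$ satisfies A1 and $T$ is of order $n$, then $k(\widetilde A-I)$ is consistent for $C_0$. When $C_0$ has no eigenvalue on the imaginary axis, the number of explosive roots is therefore estimated consistently, whether or not those roots coincide.

**Corollary 3.5.** *Consider at most $n^K$ systems satisfying A1 and A2, with a common shock law and a common volatility law as in Lemma 2.1. Suppose that their shock sequences are mutually independent and independent of all the volatility paths. The volatility paths may be dependent. Then Theorem 3.4 remains true when the system, the window, $R$ and $E$ are chosen from all the charts and volatility paths together.*

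## 4 Power near the explosive boundary

We now consider the scalar model without an intercept and with $y_0=0$. We test $\rho=1$ against $\rho=1+c/n$, where $c>0$. Call a sequence of tests $\varphi_n$ *hindsight-proof at level $\tau$* if, under $\rho=1$,

$$
\mathbb E[\varphi_n\mid\mathcal C_n]\le\tau+o_p(1). \tag{6}
$$

By Theorem 3.4, the test that rejects when

$$
(\widetilde\rho-1)\sqrt{S/\widehat\Omega}>z_\tau \tag{7}
$$

is hindsight-proof. Let $J_c$ solve $dJ_c=cJ_c\,ds+dW$ with $J_c(0)=0$, where $W$ is a standard Brownian motion. Define

$$
\mathcal P(c,\kappa)=\mathbb E\,\Phi\Big(c\Big\{\kappa\int_0^1J_c^2\Big\}^{1/2}-z_\tau\Big),\qquad \mathcal P(c,\infty)=1 .
$$

**Theorem 4.1.** *In model (1), let A2 and the conditions of Lemma 2.1 hold, and compute (7) on the longest window. Its power against $1+c/n$ tends to $\mathcal P(c,\kappa)$, where $\kappa=\lim\Sigma_0/\Omega$ is as follows.*

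*(a) With residual weights and fixed $\phi$, we have $0<\kappa<\infty$.*

*(b) With residual weights and $\phi_n\to1$, we have $\kappa=\infty$.*

*(c) With weights $\sigma_t^{-2}$ and fixed $\phi$, we have $\kappa=\ell^2-1$, where $\ell$ is the constant value of $\ell_n$.*

In the double local-to-unity regime, part (b) shows that conditioning on the chart does not prevent detection of any root $1+c/n$ with $c>0$. The next theorem limits what any method can achieve.

**Theorem 4.2.** *Let the shocks be i.i.d. standard normal and independent of $\sigma_t>0$. Suppose that, for each $s\in[0,1]$,*

$$
\frac1n\sum_{t\le ns}\sigma_t^{\pm2}\xrightarrow{p}s\,m_\pm,\qquad 0<m_\pm<\infty .
$$

*Put $\kappa^*=m_+m_--1$. Every test that is hindsight-proof at level $\tau$, even one that uses the volatility path, satisfies*

$$
\limsup_n\mathbb E_{1+c/n}\,\varphi_n\le\mathcal P(c,\kappa^*).
$$

Constant volatility gives $\kappa^*=0$ and $\mathcal P(c,0)=\tau$. In the homoskedastic Gaussian model, therefore, no hindsight-proof test has local power above its level. In model (1) with fixed $\phi$, we have $\kappa^*=\ell^2-1$, and Theorem 4.1(c) shows that the bound is attained when volatility is observed. We do not claim that the residual weights attain it.

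## 5 Conclusion

A price chart cannot serve both to select an episode and to provide the evidence against a random walk. Under volatility clustering, the allocation of price changes between calm and turbulent dates is a separate source of evidence. Under A1–A3 it supports standard inference on near-unit roots after arbitrary selection from the chart. With Gaussian shocks and constant volatility, no local evidence of this kind exists.

Several questions remain. We exclude leverage, serially correlated errors and roots far from unity. The guarantee does not cover an analyst who selects on individual daily price changes, beyond what the chart and the volatility path reveal. The exponent $\nu$ has not been optimized, and we have not examined finite-sample accuracy. The best power with latent volatility of fixed persistence is also open.

## References

Anderson, T. W. and Rubin, H. (1949). Estimation of the parameters of a single equation in a complete system of stochastic equations. *Annals of Mathematical Statistics* 20, 46–63.

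Andrews, I., Kitagawa, T. and McCloskey, A. (2024). Inference on winners. *Quarterly Journal of Economics* 139, 305–358.

Bentkus, V. (2005). A Lyapunov-type bound in $\mathbb R^d$. *Theory of Probability and Its Applications* 49, 311–323.

Brown, S. J., Goetzmann, W. N. and Ross, S. A. (1995). Survival. *Journal of Finance* 50, 853–873.

Burkholder, D. L. (1973). Distribution function inequalities for martingales. *Annals of Probability* 1, 19–42.

Chan, N. H. and Wei, C. Z. (1987). Asymptotic inference for nearly nonstationary AR(1) processes. *Annals of Statistics* 15, 1050–1063.

Erdős, L., Knowles, A. and Yau, H.-T. (2013). Averaging fluctuations in resolvents of random band matrices. *Annales Henri Poincaré* 14, 1837–1926.

Fithian, W., Sun, D. and Taylor, J. (2014). Optimal inference after model selection. arXiv:1410.2597.

Greenwood, R., Shleifer, A. and You, Y. (2019). Bubbles for Fama. *Journal of Financial Economics* 131, 20–43.

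Hasan, M. N. and Koenker, R. W. (1997). Robust rank tests of the unit root hypothesis. *Econometrica* 65, 133–161.

Holberg, C. and Ditlevsen, S. (2023). Uniform inference for cointegrated vector autoregressive processes. arXiv:2306.03632.

Jansson, M. and Moreira, M. J. (2006). Optimal inference in regression models with nearly integrated regressors. *Econometrica* 74, 681–714.

Kurtz, T. G. and Protter, P. (1991). Weak limit theorems for stochastic integrals and stochastic differential equations. *Annals of Probability* 19, 1035–1070.

Lewbel, A. (2012). Using heteroscedasticity to identify and estimate mismeasured and endogenous regressor models. *Journal of Business & Economic Statistics* 30, 67–80.

Ling, S., Li, W. K. and McAleer, M. (2003). Estimation and testing for unit root processes with GARCH(1,1) errors: theory and Monte Carlo evidence. *Econometric Reviews* 22, 179–202.

Mikusheva, A. (2007). Uniform inference in autoregressive models. *Econometrica* 75, 1411–1452.

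Phillips, P. C. B. (1987). Towards a unified asymptotic theory for autoregression. *Biometrika* 74, 535–547.

Phillips, P. C. B. and Magdalinos, T. (2007). Limit theory for moderate deviations from a unit root. *Journal of Econometrics* 136, 115–130.

Phillips, P. C. B. and Magdalinos, T. (2013). Inconsistent VAR regression with common explosive roots. *Econometric Theory* 29, 808–837.

Phillips, P. C. B., Shi, S. and Yu, J. (2015). Testing for multiple bubbles: historical episodes of exuberance and collapse in the S&P 500. *International Economic Review* 56, 1043–1078.

Phillips, P. C. B., Wu, Y. and Yu, J. (2011). Explosive behavior in the 1990s Nasdaq: when did exuberance escalate asset values? *International Economic Review* 52, 201–226.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Mathematics* 1206, 167–241.

Rigobon, R. (2003). Identification through heteroskedasticity. *Review of Economics and Statistics* 85, 777–792.

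Sarkar, A. and Wells, M. T. (2025). Double local-to-unity: inference under nearly nonstationary volatility. arXiv:2512.06823.

Sarkar, A. and Wells, M. T. (2026). Is there an AI bubble? Robust date-stamping for periods of exuberance. arXiv:2604.12062.

## A Appendix

### A.1 Preliminary bounds

In Sections A.1 and A.3–A.5, the volatility path is fixed and satisfies A3(i)–(ii). Then $\|u_t\|_q\le C_qL_n$ for every $q$. By Markov's inequality, if $\|X\|_q\le n^{o(1)}b$ for every $q$, then $X\prec b$.

Let $\zeta_t$ and $\zeta_t^\dagger$ be scalar martingale differences for the filtration of the shocks, and let the coefficients $c_t$ and $c_{ts}$ be nonrandom. For $q\ge2$, the inequalities of Burkholder, Minkowski and Hölder give

$$
\Big\|\sum_t c_t\zeta_t\Big\|_q\le C_q|c|\max_t\|\zeta_t\|_q,\qquad
\Big\|\sum_{s\ne t}c_{ts}\zeta_t\zeta^\dagger_s\Big\|_q\le C_q|c|\max_t\|\zeta_t\|_{2q}\max_t\|\zeta^\dagger_t\|_{2q}. \tag{A.1}
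$$

Here $|c|$ is the Euclidean norm of the coefficient array. For the second bound, treat $s<t$ and $s>t$ separately. Each part is a martingale in its later index.

The sequences $g_t$ in A3(ii) are 1-dependent. Splitting into even and odd dates gives

$$
\sum_{t\in I_j}(g_t-\bar g)\prec\sqrt h\qquad(j\ge2). \tag{A.2}
$$

The matrices $\Sigma_0$, $\bar aI-\Lambda$, $\Psi$ and $\Omega$, and their inverses, have norm at most $n^{o(1)}$. For the first two this follows directly from A3. For $\Psi$, note that the block average of $\mathbb E v_tv_t'$ is $\Psi+O(n^{o(1)}h^{-1/2})$. By Jensen's inequality this average dominates

$$
L_n^{-2}(a_II-\Lambda)(a_II-\Lambda)',
$$

where $a_I=\bar a+O(L_nh^{-1/2})$ is the block average of $\mathbb Ea_t^*$. The claim for $\Omega$ follows from (5).

**Lemma A.1.** *There are constants $C$ and $l_0$, depending only on $p$, with the following property. Let $f$ belong to $\mathcal E$ or $\mathcal E^*$, and let $I$ be an interval of length $l\in[l_0,k]$. For every $t$ within distance $10l$ of $I$,*

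$$
|f_t|+l\,|f_{t+1}-f_t|\le C\Big(\frac1l\sum_{s\in I}f_s^2\Big)^{1/2}.
$$

*Proof.* Translate $I$ to $[0,l)$, and put $(Df)_t=l(f_{t+1}-f_t)$. The roots $\lambda_i$ of the recursion lie within $2/k$ of one. Hence $\prod_i(D-l(\lambda_i-1))f=0$ with $|l(\lambda_i-1)|\le2$.

The vector $F_t=(f,Df,\dots,D^{p-1}f)_t'$ therefore satisfies $F_{t+1}=(I+M/l)F_t$, where the companion matrix $M$ ranges over a fixed compact set. Thus $|F_t|+|MF_t|\le C|F_0|$ for $|t|\le12l$ and large $l$.

The average $l^{-1}\sum_If_s^2$ is a quadratic form in $F_0$. As $l\to\infty$, its matrix converges uniformly in $M$ to

$$
\int_0^1e^{sM'}e_1e_1'e^{sM}\,ds .
$$

This limit is positive definite, because a solution of a scalar differential equation that vanishes on $[0,1]$ has zero initial data. By compactness, $|F_0|^2\le Cl^{-1}\sum_If_s^2$ for large $l$. ∎

### A.2 Proof of Lemma 2.1

Each $z_{it}$ is centered Gaussian with variance $o(\log n)$. Hence $\mathbb Ee^{q|z_t|}=n^{o(1)}$ for every $q$, and $\sigma_t^{\pm1}\prec1$.

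Define $\bar a$ and $\Sigma_j$ as the expectations under the stationary volatility process. This process can be realized as $z_t+\phi_n^tz_0^*$, with $z_0^*$ an independent draw from the stationary law.

Each conditional mean in A3(ii) is a function of $(z_{t-1},z_t)$. That function and its gradient are bounded by $Ce^{C(|z_{t-1}|+|z_t|)}$. Its expectation therefore differs from $\bar g$ by at most $n^{o(1)}\phi_n^{t-1}$, and these differences sum to $n^{o(1)}$.

The linear map from $(\eta_t)$ to $(z_t)$ has norm at most $(1-\phi_n)^{-1}$. For a smooth function $F$ of a standard Gaussian vector, $\|F-\mathbb EF\|_q\le C_q\|\nabla F\|_q$ (Pisier, 1986). Applied to the sum over $I$, this shows that the sum in A3(ii) is $O_\prec(\sqrt h)$. Letting the exponent $\epsilon$ in the definition of $\prec$ decrease to zero slowly enough gives a single sequence $L_n=n^{o(1)}$ for (i) and (ii).

It remains to check (iii), enlarging $L_n$ if necessary. Write $a(u)=1/(1+|u|^2)$.

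In case (a), let $v=\alpha^2/(1-\phi_n^2)$ and let $z\sim\mathcal N(0,v)$ be independent of $\varepsilon$. Tilting the law by $e^{z_t}$ shifts $z_{t-1}$ by $\phi_nv$. Hence $\Sigma_1=\lambda\Sigma_0$, where

$$
\bar a=\mathbb E\,a(e^{z/2}\Gamma\varepsilon),\qquad \lambda=\mathbb E\,a(e^{(z+\phi_nv)/2}\Gamma\varepsilon). \tag{A.3}
$$

The first integrand is never smaller than the second, and $\phi_nv\ge\phi_0\alpha^2$. Restricting to $|z|\le1$ gives $\bar a-\lambda\ge C^{-1}v^{-1/2}$. Since $\Sigma_0=e^{v/2}\Gamma\Gamma'$, part (iii) follows.

In case (b), let $\Delta=\operatorname{diag}(\mathbb Ee^{z_{it}})$ under the stationary law. Then

$$
\Sigma_0\succeq C^{-1}\Delta,\qquad \Sigma_1\preceq C\operatorname{diag}(\mathbb E[a_t^*e^{z_{it}}]).
$$

Tilting by $e^{z_{it}}$ shifts $z_{i,t-1}$ by $\phi_n$ times its variance, so $z_{i,t-1}\to\infty$ in probability under the tilted law. Hence $\Sigma_1\preceq o(1)\Delta$. The probability that all coordinates of $z_{t-1}$ are negative is a positive constant, so $\bar a\ge C^{-1}$. This gives (iii).

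For the weights $\sigma_t^{-2}$, we have $\bar a=\Sigma_0=\Sigma_2=\ell_n$ and $\Sigma_1=1$. Thus $\bar a\Sigma_0-\Sigma_1=\ell_n^2-1\ge e^{\alpha^2}-1$. ∎

### A.3 Proof of Lemma 3.1

**Step 1: representation.** Since $\mathbf A$ has $p$ eigenvalues, there is $s_0\in\{2,4,\dots,2p+2\}$ such that $\big|T\log|\lambda|-s_0\big|\ge1$ for every eigenvalue $\lambda$. Let $P_-$ be the real spectral projection for the eigenvalues with $T\log|\lambda|<s_0$, and let $P_+=I-P_-$. Solving the explosive part forward, as in Phillips and Magdalinos (2013), gives

$$
x_{t-1}=\mathbf A^{t-1}x^\dagger+\sum_{s=1}^T\theta_{t-s}u_s,\qquad x^\dagger=x_0+\sum_{s=1}^T\mathbf A^{-s}P_+Bu_s .
$$

Here $x_0$ is the state before the first of the $T$ dates, and

$$
\theta_j=\mathbf A^{j-1}P_-B\quad(j\ge1),\qquad \theta_j=-\mathbf A^{j-1}P_+B\quad(j\le0).
$$

Let the entries of $\omega_t$ be a basis of $\mathcal E$ with $\sum_{t=1}^T\omega_t\omega_t'=I$. Then $\mathbf A^{t-1}x^\dagger=H_0\omega_t$ for a matrix $H_0$ that is a function of $x^\dagger$.

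Choose a basis of the row space of $(\theta_j)_{|j|<T}$. This gives a fixed linear transform $\psi_j$ of $\theta_j$, defined for all $j$, and a nonrandom $H_1$ such that

$$
\theta_j=H_1\psi_j\quad(|j|<T),\qquad T\sum_{|j|<T}\psi_j\psi_j'=I .
$$

Put $H=(H_0,H_1)$. Since the shocks have a density, $S=HGH'$ is almost surely nonsingular. Hence $H$ has full row rank.

Let $k'=\min(k,T)$. Apply Lemma A.1 on pieces of length about $k'/2$, treating $j\ge1$ and $j\le0$ separately. We obtain

$$
|\omega_t|^2\le\frac C{k'},\qquad \sum_t|\omega_{t+1}-\omega_t|^2\le\frac C{k'^2},\qquad |\psi_j|^2\le\frac C{Tk'},\qquad \sum_{j\ne0}|\psi_{j+1}-\psi_j|^2\le\frac C{Tk'^2}, \tag{A.4}
$$

with $1\le t\le T$ and $|j|<T$. By (A.1), $\sum_s\psi_{t-s}u_s\prec T^{-1/2}$. In particular, $G\prec1$.

**Step 2: the lower bound on $G$.** Fix $\epsilon\in(0,\beta)$ and put $l=\lfloor Tn^{-\epsilon}\rfloor$. Define the real polynomial

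$$
\pi(z)=\prod_{i=1}^p\frac{1-\lambda_i^lz^l}{\max(1,|\lambda_i|^l)} ,
$$

where the $\lambda_i$ are the eigenvalues of $\mathbf A$. Its coefficients have absolute sum at most $2^p$. Evaluated at the lag operator $\mathsf L$, it annihilates $\mathcal E$. Hence $\widetilde\psi=\pi(\mathsf L)\psi$ is supported on $1\le j\le pl$.

The Laurent series $\sum_j\psi_jz^j$ converges absolutely on the circle $|z|=e^{-s_0/T}$. By the choice of $s_0$, each factor of $\pi$ has modulus at least $e^{-s_0}l/(2T)$ on that circle. Parseval's identity therefore gives

$$
\Upsilon:=\sum_j\widetilde\psi_j\widetilde\psi_j'\succeq C^{-1}(l/T)^{2p}\,T^{-1}I .
$$

For $pl<t\le T$, put $\chi_t=\Upsilon^{-1/2}\sum_{j=1}^{pl}\widetilde\psi_ju_{t-j}$. These vectors are $pl$-dependent. They satisfy $\mathbb E\chi_t\chi_t'\succeq L_n^{-2}I$ and $\|\chi_t\|_q\le C_qL_n$. Splitting the dates into residue classes modulo $pl+1$ and using (A.1), we find

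$$
\sum_t(\chi_t\chi_t'-\mathbb E\chi_t\chi_t')\prec\sqrt{Tl}\le Tn^{-\epsilon/2}.
$$

Thus $\sum_t\chi_t\chi_t'\succeq TL_n^{-2}I/4$ with overwhelming probability.

Now partition $b=(b_1',b_2')'$ conformably with $\xi_t$. We have $\pi(\mathsf L)b'\xi_t=b_2'\Upsilon^{1/2}\chi_t$ for $t>pl$. On the event just described, for all $b$ simultaneously,

$$
b'Gb\ge4^{-p}\sum_t(b_2'\Upsilon^{1/2}\chi_t)^2\ge C^{-1}L_n^{-2}n^{-2p\epsilon}|b_2|^2 .
$$

The triangle inequality also gives $|b_1|\le(b'Gb)^{1/2}+|G|^{1/2}|b_2|$. Hence $G^{-1}\prec n^{2p\epsilon}$. Since $\epsilon$ is arbitrary, $G^{-1}\prec1$.

**Step 3: the weights.** There is nothing to prove for observed weights. For residual weights, apply Steps 1 and 2 with $T=h$ to the dates used for $\widehat u_t$. Then

$$
u_t-\widehat u_t=\Big(\sum_su_s\xi_s'\Big)H'(HGH')^{-1}H\xi_t,\qquad H'(HGH')^{-1}H\preceq G^{-1}.
$$

By (A.4), $\xi_t\prec h^{-1/2}$ and $|\psi_0|\le C/h$. By (A.1), $\sum_su_s\xi_s'\prec1+h|\psi_0|\prec1$. Therefore $\widehat u_t-u_t\prec h^{-1/2}$. The map $u\mapsto1/(1+|u|^2)$ is Lipschitz, which proves the claim. Since the weights are bounded, we also have

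$$
\|a_t-a_t^*\|_q\le n^{o(1)}h^{-1/2}\quad\text{for every }q. \tag{A.5}
$$

∎

### A.4 Proof of Lemma 3.2

We use a leave-out expansion of the kind familiar from Stein's method. Drop the block index, and let $\varphi$ be any measurable function with $|\varphi|\le1$.

For a date $t$ of the block other than the first, write $U=U_{(t)}+\Delta_t$, where

$$
\Delta_t=h^{-1/2}(f_{t-1}\otimes u_{t-1}+f_t\otimes u_t).
$$

Then $U_{(t)}$ is independent of $(v_t,\Delta_t)$. By Lemma A.1, $|f_t|\le C$ and $|f_{t+1}-f_t|\le C/h$ on the block. Define $\varphi_t(x)=\mathbb E\varphi(U_{(t)}+x)$.

We first show that $\varphi_t$ is smooth. The remaining dates contain two disjoint intervals, each of length at least $h/5$. For either interval $\mathcal R$, Lemma A.1 gives

$$
Q=h^{-1}\sum_{s\in\mathcal R}f_sf_s'\otimes\sigma_s\sigma_s'\succeq C^{-1}L_n^{-2}I .
$$

Shifting each $\varepsilon_s$, $s\in\mathcal R$, by $h^{-1/2}(f_s\otimes\sigma_s)'Q^{-1}w$ shifts the contribution of $\mathcal R$ to $U$ by $w$. The squared lengths of these shifts sum to $w'Q^{-1}w$.

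Finite Fisher information means that a shift of $\varepsilon_s$ moves its law, in Hellinger distance, by at most $C$ times the length of the shift. Squared Hellinger distance is subadditive over independent coordinates. Hence a shift by $w$ changes the law of the contribution of $\mathcal R$ by at most $CL_n|w|$ in total variation.

Using one interval bounds the first differences of $\varphi_t$ by $CL_n|w|$. Using both bounds its mixed second differences by $CL_n^2|w||\tilde w|$. Thus $|\nabla\varphi_t|\le CL_n$, and $\nabla\varphi_t$ is Lipschitz with constant $CL_n^2$.

Since $\mathbb Ev_t=0$ and $\mathbb Ev_tu_{t-1}'=0$, Taylor's formula gives

$$
\mathbb E[v_t\varphi(U)]=\mathbb E[v_t\varphi_t(\Delta_t)]=h^{-1/2}\big(f_t'\otimes\mathbb E[v_tu_t']\big)\nabla\varphi_t(0)+O(n^{o(1)}h^{-1}).
$$

Let $w_0$ be the gradient at zero of $x\mapsto\mathbb E\varphi(U+x)$. It equals $\mathbb E\nabla\varphi_t(\Delta_t)$ for every $t$. Hence $|w_0|\le CL_n$ and $|\nabla\varphi_t(0)-w_0|\le n^{o(1)}h^{-1/2}$. Summing over $t$ yields

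$$
\mathbb E[V\varphi(U)]=\Big(\frac1h\sum_tf_t'\otimes\mathbb E[v_tu_t']\Big)w_0+O(n^{o(1)}h^{-1/2}).
$$

Because $\Sigma_1-\Lambda\Sigma_0=0$, Assumption A3(ii) bounds all partial sums of $\mathbb E[v_tu_t']$ within the block by $n^{o(1)}\sqrt h$. The sequence $f_t$ has bounded variation on the block. Summation by parts shows that the first term is also $O(n^{o(1)}h^{-1/2})$.

To finish, take $\varphi$ to be the sign of each coordinate of $\mathbb E[V\mid U]$ in turn. ∎

### A.5 Proof of Lemma 3.3

Fix a window. Relabel its dates $1,\dots,T$ and its blocks $1,\dots,J$, and use the representation of Lemma 3.1, with $k'=k$. The initial state of the window is a chart value, and the entries of $s\mapsto\mathbf A^{-s}$ lie in $\mathcal E^*$. Hence $x^\dagger$ and $H$ are $\mathcal G$-measurable.

**Step 1: regressors that are constant on blocks.** Define

$$
\bar\xi_j=\begin{pmatrix}\omega_{t_j}\\ \sum_{s\notin I_j}\psi_{t_j-s}u_s\end{pmatrix},\qquad X_j=\sqrt h\,\bar\xi_j,\qquad \bar G=\sum_jX_jX_j' .
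$$

On each block other than $I_j$, the entries of $s\mapsto\psi_{t_j-s}$ agree with elements of $\mathcal E^*$. Therefore $X_j$ is $\mathcal G$-measurable.

For $t\in I_j$, the random part of $\xi_t-\bar\xi_j$ has the form $\sum_sc_{ts}u_s$. By (A.4),

$$
\sum_s|c_{ts}|^2\le\frac{Ch^2}{Tk^2}+\frac{Ch}{Tk}\le\frac{Ch}{Tk},\qquad \sum_j\sum_{t\in I_j}|\omega_t-\omega_{t_j}|^2\le\frac{Ch^2}{k^2}. \tag{A.6}
$$

The same computation applies to $\bar\xi_{j+1}-\bar\xi_j$. With the convention $X_j=0$ for $j>J$, it follows from (A.1) that

$$
\sum_j\sum_{t\in I_j}|\xi_t-\bar\xi_j|^2\prec\frac hk,\qquad \sum_j|X_j|^2\prec1,\qquad \max_j|X_j|^2+\sum_j|X_{j+1}-X_j|^2\prec\frac hk. \tag{A.7}
$$

Combining (A.2), (A.5) and (A.7), we obtain

$$
G-\bar G\prec\delta,\qquad \sum_t(a_t-\bar a)\xi_t\xi_t'\prec\delta . \tag{A.8}
$$

By (A.2) and (A.5), the window averages of $a_t$ and $a_t^iu_tu_t'$ are within $O_\prec(h^{-1/2})$ of $\bar a$ and $\Sigma_i$. By (A.1) and (A.4),

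$$
T^{-1/2}\sum_ta_t^iu_t\xi_t'\prec T^{-1/2}(1+T|\psi_0|)\prec k^{-1/2},\qquad i=0,1. \tag{A.9}
$$

Put $\bar S=H\bar GH'$ and $\Xi=\bar S^{-1/2}H$. Lemma 3.1 and (A.8) give $\bar G^{-1}\prec1$. Since $\Xi\bar G\Xi'=I$, we have $\Xi\prec1$. The first claim of the lemma now follows from (A.8).

**Step 2: the score.** Let

$$
\Lambda_T=\Big(\sum a_tu_tu_t'\Big)\Big(\sum u_tu_t'\Big)^{-1},
$$

so that $\Lambda_T-\Lambda\prec h^{-1/2}$. We claim that

$$
\sum_t(a_tI-\Lambda_T)u_t\xi_t'=\sum_jV_jX_j'+O_\prec(\delta). \tag{A.10}
$$

Let $\xi_t^\circ$ be $\xi_t$ without the term $\psi_0u_t$. Since $\sum(a_tI-\Lambda_T)u_tu_t'=0$, we may replace $\xi_t$ by $\xi_t^\circ$ on the left of (A.10) with no error. This exact cancellation matters for explosive roots, where the omitted term need not be small on its own.

What remains consists of linear and off-diagonal bilinear forms in martingale differences, to which (A.1) applies. In particular, the left side of (A.10) is $O_\prec(1)$. We now make four replacements.

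1. Replacing $\Lambda_T$ by $\Lambda$ costs $O_\prec(h^{-1/2})$, because $\sum u_t\xi_t^{\circ\prime}\prec1$.
2. Replacing $a_t$ by $a_t^*$ costs $O_\prec(h^{-1/2})$. This uses (A.5) and the fact that $(a_t-a_t^*)u_t$ is a martingale difference.
3. Replacing $\xi_t^\circ$ by $\bar\xi_j$ for $t\in I_j$ costs $O_\prec(\sqrt{h/k})$, by (A.6).
4. Deleting the first date of every block costs $O_\prec(h^{-1/2})$. The deleted coefficients have squared norm at most $C/h$, by Lemma A.1 and the normalization of $\psi$.

This proves (A.10).

**Step 3: expansion of the estimator.** Generalized eigenspaces transform covariantly under linear changes of coordinates. We may therefore replace $w_t$ by $(T^{-1/2}u_t',\,(\Xi\xi_t)')'$. The weighted and unweighted moment matrices become

$$
M_a=\begin{pmatrix}\mathsf U_a&\mathsf C_a\\ \mathsf C_a'&\mathsf Q_a\end{pmatrix}=\begin{pmatrix}\Sigma_1&0\\0&\bar aI\end{pmatrix}+O_\prec(\delta),\qquad
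M=\begin{pmatrix}\mathsf U&\mathsf C\\ \mathsf C'&\mathsf Q\end{pmatrix}=\begin{pmatrix}\Sigma_0&0\\0&I\end{pmatrix}+O_\prec(\delta),
$$

by Step 1.

By A3(iii), the $N$ smallest eigenvalues of the unperturbed pair are separated from $\bar a$ by at least $n^{-o(1)}$. Apply the Davis–Kahan perturbation bound to $M^{-1/2}M_aM^{-1/2}$. With overwhelming probability, the relevant eigenspace is unique and is spanned by the columns of $(I,-D)'$, where $D\prec\delta$. In the original coordinates,

$$
D=T^{-1/2}(\widetilde\Theta-\Theta)\bar S^{1/2}.
$$

The eigenspace satisfies $(I,-D)M_a=\widetilde\Lambda(I,-D)M$ for some matrix $\widetilde\Lambda$. In block form,

$$
\mathsf U_a-D\mathsf C_a'=\widetilde\Lambda(\mathsf U-D\mathsf C'),\qquad \mathsf C_a-D\mathsf Q_a=\widetilde\Lambda(\mathsf C-D\mathsf Q).
$$

The first equation gives $\widetilde\Lambda=\Lambda_T+O_\prec(\delta)|D|$. Substituting in the second gives

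$$
(\bar aI-\Lambda)D=\mathsf C_a-\Lambda_T\mathsf C+O_\prec(\delta)|D| .
$$

Now $\sqrt T(\mathsf C_a-\Lambda_T\mathsf C)$ is the left side of (A.10) multiplied by $\Xi'$, and so is $O_\prec(1)$. Hence $\sqrt TD\prec1$, and

$$
\operatorname{vec}(\Omega^{-1/2}\sqrt TD)=Z+O_\prec(\delta),\qquad Z=\big\{\Xi\otimes\Omega^{-1/2}(\bar aI-\Lambda)^{-1}\big\}\sum_jX_j\otimes V_j . \tag{A.11}
$$

In particular, $Z\prec1$. Also $T^{-1}\sum|\widetilde u_t-u_t|^2\prec1/T$. With Step 1, this gives $\widehat\Omega-\Omega\prec\delta$.

**Step 4: the conditional mean.** Let $m_j=\mathbb E[V_j\mid U_j]$. These vectors are independent and centered, and $\|m_j\|_q\le n^{o(1)}$ for every $q$. By Lemma 3.2 and Hölder's inequality,

$$
\mathbb E|m_j|^2\le(\mathbb E|m_j|)^{2/3}(\mathbb E|m_j|^4)^{1/3}\le n^{o(1)}h^{-1/3}.
$$

Split $X_j$ into its nonrandom part, its part from earlier blocks and its part from later blocks. Accordingly, $\sum_jX_j\otimes m_j$ is the sum of two martingales in $j$ and one martingale in reversed time.

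For martingale differences $d_j$, the Burkholder–Rosenthal inequality (Burkholder, 1973) states that

$$
\Big\|\sum_j d_j\Big\|_q\le C_q\Big\|\sum_j\mathbb E\big[|d_j|^2\mid\text{past}\big]\Big\|_{q/2}^{1/2}+C_q\Big(\sum_j\mathbb E|d_j|^q\Big)^{1/q}.
$$

For each of the three martingales, the right side is at most $n^{o(1)}(h^{-1/6}+n^{1/q}\sqrt{h/k})$. Taking $q$ large gives

$$
\sum_jX_j\otimes m_j\prec\delta . \tag{A.12}
$$

**Step 5: the conditional variance.** Let $\Psi_j=\operatorname{Cov}(V_j\mid U_j)$. These matrices are independent, have all $L^q$ norms at most $n^{o(1)}$, and satisfy

$$
\mathbb E\Psi_j=\mathbb EV_jV_j'-\mathbb Em_jm_j'=\Psi+O(n^{o(1)}h^{-1/3}).
$$

Put $F_j=X_jX_j'$. By (A.7), $\sum|F_j|\prec1$ and $\sum|F_{j+1}-F_j|\prec\sqrt{h/k}$.

Divide the blocks into consecutive groups of size $m=\lceil(k/h)^{1/3}\rceil$, padding the last group with zeros. Within each group, replace $F_j$ by its first value. The sum of $\Psi_j-\mathbb E\Psi_j$ over a group is $O_\prec(\sqrt m)$. The norms of the first values sum to at most $m^{-1}\sum|F_j|+\sum|F_{j+1}-F_j|$. Therefore

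$$
\sum_jF_j\otimes(\Psi_j-\mathbb E\Psi_j)\prec m^{-1/2}+m\sqrt{h/k}\prec\delta .
$$

It follows that

$$
\operatorname{Cov}\Big(\sum_jX_j\otimes V_j\,\Big|\,\mathcal G\Big)=\bar G\otimes\Psi+O_\prec(\delta). \tag{A.13}
$$

**Step 6: conditional normality.** By (A.11)–(A.13), given $\mathcal G$ the vector $Z$ is a sum of independent terms, with mean $O_\prec(\delta)$ and covariance $I+O_\prec(\delta)$. By (A.7), the conditional third absolute moments of the centered terms sum to $O_\prec(\sqrt{h/k})$.

We use the following theorem of Bentkus (2005). If $Y_j$ are independent centered vectors in $\mathbb R^s$ whose sum has identity covariance, then on every convex set the law of the sum differs from the standard normal law by at most $Cs^{1/4}\sum\mathbb E|Y_j|^3$.

Apply this conditionally, after standardizing $Z$. Replacing the conditional mean and covariance by $0$ and $I$ changes the normal law by $O_\prec(\delta)$ in total variation. This completes the proof. ∎

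### A.6 Proof of Theorem 3.4 and Corollary 3.5

Choose $\nu'$ with $\nu<\nu'<\min(\beta,\gamma-\beta)/6$. Suppose that an event has overwhelming probability. By Markov's inequality, its conditional probability given $\mathcal G$ is at least $1-1/n$ on a $\mathcal G$-event of overwhelming probability.

There are at most $n^2$ windows, and the volatility path satisfies A3(i)–(ii) with overwhelming probability. By Lemma 3.3, there is therefore an event $\mathcal A_n\in\mathcal G$ of overwhelming probability on which the following hold for every window.

- The conditional law of $Z$ is within $n^{-\nu'}$ of the standard normal law on convex sets.
- With conditional probability at least $1-1/n$, the remainder in the expansion of $\widetilde\Theta$ is at most $n^{-\nu'}$, and
$$
(1-n^{-\nu'})\,\bar S^{-1}\otimes\Omega\ \preceq\ S^{-1}\otimes\widehat\Omega\ \preceq\ (1+n^{-\nu'})\,\bar S^{-1}\otimes\Omega .
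$$

The last inequalities are preserved under multiplication by $R$ and $R'$, for every $R$ at once. Let $P_R$ be the orthogonal projection onto the row space of $R(\bar S^{-1/2}\otimes\Omega^{1/2})$. It is $\mathcal G$-measurable and has rank $r$. Then

$$
\mathcal W^{1/2}=\{1+O(n^{-\nu'})\}\{|P_RZ|+O(n^{-\nu'})\}.
$$

For $r=1$, the same formula holds for $\mathcal T$ with $|P_RZ|$ replaced by $b'Z$, where $b$ is a $\mathcal G$-measurable unit vector.

The sets $\{|P_Rz|\le x\}$ and $\{b'z\le x\}$ are convex. The chi and normal densities are bounded, and remain bounded after multiplication by $|x|$. Hence, on $\mathcal A_n$, the conditional distribution functions of $\mathcal W$ and $\mathcal T$ given $\mathcal G$ are within $Cn^{-\nu'}$ of their targets. This holds for the selected window and the selected $R$, because both are $\mathcal G$-measurable.

Since $E\in\mathcal G$, averaging over $E$ gives an error of at most

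$$
Cn^{-\nu'}+n^K\,\mathbb P(\mathcal A_n^c)\le n^{-\nu}
$$

for large $n$. This proves (a) and (b).

For (c), Lemma A.1 gives, for every vector $b$,

$$
|H_1'b|^2=T\sum_{|j|<T}|b'\theta_j|^2\ge C^{-1}Tk\big(|b'P_-B|^2+|b'P_+B|^2\big)\ge C^{-1}Tk\,|b'B|^2 .
$$

Thus $S=HGH'\succeq C^{-1}|G^{-1}|^{-1}Tk\,BB'$. Now $(\widetilde\Theta-\Theta)B=\widetilde A-A$, and $(\widetilde\Theta-\Theta)S^{1/2}\prec1$ by Lemma 3.3. Hence $\widetilde A-A\prec(Tk)^{-1/2}$ simultaneously for all windows. Dividing the exceptional probability by $\mathbb P(E)$ proves (c).

For the corollary, condition on the $\sigma$-fields $\mathcal G$ of all the systems. By independence of the shocks, the conditional law of each system's shocks is the same as under its own $\mathcal G$. The intersection of at most $n^K$ events $\mathcal A_n$ still has overwhelming probability, so the argument above applies. ∎

### A.7 Proof of Theorem 4.1

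The statistic in (7) equals $\mathcal T+(c/n)\sqrt{S/\widehat\Omega}$. Fix a volatility path that satisfies A3(i)–(ii). The variances of $u_t/\sqrt{n\Sigma_0}$ then accumulate asymptotically linearly, and Lyapunov's condition holds. The functional central limit theorem and the continuous mapping theorem give

$$
\frac{S}{n^2\Sigma_0}\Rightarrow\int_0^1J_c^2 .
$$

By Lemma 3.3, $S/\bar S\to1$ and $\widehat\Omega/\Omega\to1$ in probability. Moreover, $\mathcal T$ is asymptotically standard normal given $\mathcal G$, while $\bar S$ is $\mathcal G$-measurable. The power therefore tends to $\mathcal P(c,\kappa)$ whenever $\Sigma_0/\Omega\to\kappa$.

In case (a), $\Sigma_0$ and $\Omega$ are positive constants.

In case (b), the weights are at most one, so $\Psi\le\Sigma_2\le\Sigma_1=\lambda\Sigma_0$. Thus $\Omega/\Sigma_0\le\lambda/(\bar a-\lambda)^2$. By (A.3), $\lambda\to0$ and $\bar a\to1/2$ as $v\to\infty$. Hence $\kappa=\infty$.

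In case (c), $\Psi=\bar a-\Lambda=\ell-\ell^{-1}$. Hence $\Omega=(\ell-\ell^{-1})^{-1}$ and $\kappa=\ell^2-1$. ∎

### A.8 Proof of Theorem 4.2

Work under $\rho=1$. The likelihood ratio of the data and the volatility path, for $\rho=1+c/n$ against $\rho=1$, is

$$
\mathcal L_n=\exp\Big\{\frac cn\sum_t\frac{y_{t-1}u_t}{\sigma_t^2}-\frac{c^2}{2n^2}\sum_t\frac{y_{t-1}^2}{\sigma_t^2}\Big\}.
$$

Put $Y_n(s)=y_{\lfloor ns\rfloor}/\sqrt{nm_+}$. Given the volatility path, $Y_n$ and $\sqrt{m_+/n}\sum_{t\le ns}u_t/\sigma_t^2$ are Gaussian martingales. Their variances tend to $s$ and $(1+\kappa^*)s$, and their covariance tends to $s$. They therefore converge jointly to $W$ and $W+\sqrt{\kappa^*}W^\perp$, where $W$ and $W^\perp$ are independent Brownian motions.

The associated stochastic integrals converge jointly with them (Kurtz and Protter, 1991). The measures $n^{-1}\sum_t\sigma_t^{-2}\delta_{t/n}$ converge to $m_-$ times Lebesgue measure on $[0,1]$. Hence $(Y_n,\mathcal L_n)\Rightarrow(W,\mathcal L_W\mathcal L_\perp)$, where

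$$
\mathcal L_W=\exp\Big\{c\int W\,dW-\frac{c^2}2\int W^2\Big\},\qquad
\mathcal L_\perp=\exp\Big\{c\sqrt{\kappa^*}\int W\,dW^\perp-\frac{c^2\kappa^*}2\int W^2\Big\}.
$$

Given $W$, the variable $\log\mathcal L_\perp$ is $\mathcal N(-\varsigma^2/2,\varsigma^2)$, with $\varsigma^2=c^2\kappa^*\int W^2$. The limit $\mathcal L_W\mathcal L_\perp$ has mean one, so the sequence $\mathcal L_n$ is uniformly integrable.

Take a subsequence along which the power tends to its upper limit and $\varphi_n$ converges jointly with $(Y_n,\mathcal L_n)$ to some $\varphi\in[0,1]$. Since $h=o(n)$, the step function through the chart values is uniformly within $o_p(1)$ of $Y_n$. Condition (6) therefore gives

$$
\mathbb E[\varphi F(W)]\le\tau\,\mathbb EF(W)
$$

for every bounded continuous $F\ge0$. That is, $\mathbb E[\varphi\mid W]\le\tau$ almost surely.

The Neyman–Pearson lemma, applied conditionally on $W$, yields $\mathbb E[\varphi\mathcal L_\perp\mid W]\le\Phi(\varsigma-z_\tau)$. Along the subsequence,

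$$
\mathbb E_{1+c/n}\,\varphi_n=\mathbb E[\varphi_n\mathcal L_n]\longrightarrow\mathbb E[\varphi\mathcal L_W\mathcal L_\perp]\le\mathbb E[\mathcal L_W\Phi(\varsigma-z_\tau)].
$$

By Girsanov's theorem, $\mathcal L_W$ is the density of the law of $J_c$ with respect to Wiener measure. The right side is therefore $\mathcal P(c,\kappa^*)$. ∎
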